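# Refined Entropic Value-at-Risk: Tractable Coherent Risk Measures Arbitrarily Close to the CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract** The entropic value-at-risk (EVaR) of Ahmadi-Javid is a coherent upper bound for the conditional value-at-risk (CVaR) that remains tractable for sums of independent random variables. We show that almost all of its conservatism can be removed. For every rational $\varepsilon\in\,]0,1[$ and rational confidence level, we construct a coherent risk measure between the CVaR and $(1-\varepsilon)\mathrm{CVaR}+\varepsilon\,\mathrm{EVaR}$. For sums of independent finitely supported variables, it can be computed to $N$ bits in time polynomial in the input length, $N$ and $1/\varepsilon$. It can also be made finite on Weibull tails of any prescribed shape. Among $g$-entropic risk measures whose generator satisfies a regularity condition, this range of tails is sharp: under the exponential time hypothesis, no tractable member is finite on all Weibull tails. Members that are finite on a lognormal loss, including the Rényi interpolants between the CVaR and the EVaR of every finite order, are NP-hard to evaluate. Finally, tractable coherent risk measures are uniformly dense among all law-invariant coherent risk measures on bounded losses.

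**Keywords** Coherent risk measure · Computational complexity · Conditional value-at-risk · Entropic value-at-risk · $g$-entropic risk measure · Moment-generating function · Stochastic optimization

## 1 Introduction

A risk measure used in optimization should be coherent in the sense of Artzner et al. [2], should not overstate the risk, and should be computable. The CVaR of Rockafellar and Uryasev [3] meets the first two requirements, but it is hard to evaluate even for a sum of independent losses. Ahmadi-Javid [1] introduced the EVaR to overcome this difficulty. He proved that it is coherent, that it dominates the CVaR, and that its objective can be evaluated efficiently for such sums [1, Theorem 3.1, Propositions 3.2 and 4.1]. The EVaR has two costs. It can be much larger than the CVaR, and it is infinite for every loss without an exponential moment.

Several later works study the range between the two measures. The higher-moment risk measures of Krokhmal [4] interpolate between them, as shown by Pinelis [5]. Pichler and Schlotter [6] identified these measures as the Rényi-entropy versions of the EVaR. They are coherent, but they lose the product formula that makes the EVaR tractable.

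In chance-constrained programming, the EVaR corresponds to the Bernstein approximation of Nemirovski and Shapiro [7], who also considered bounds built from general convex generating functions. The work closest to ours is the bridged Bernstein–CVaR approximation of Ben-Tal, El Ghaoui and Nemirovski [8, Sect. 4.3], which uses exponential polynomials as generating functions. Li and Deshpande [9] likewise approximate utility functions by short sums of complex exponentials, and Ramponi [10] computes the CVaR by Fourier inversion. We borrow this use of complex exponentials.

On the complexity side, tail probabilities of independent sums admit a fully polynomial approximation scheme [11], while exact evaluation of distortion risk measures can be #P-hard [12]. An approximation scheme takes time polynomial in the reciprocal of the error, and its output need not be a coherent function of the loss. We ask instead for a fixed coherent risk measure that, like the EVaR, can be evaluated and minimized in time polynomial in the number of digits required.

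Our main result (Theorems 3.1 and 4.1) provides such a measure $\mathrm R$ with

$$\mathrm{CVaR}_{1-\alpha}(X)\le \mathrm R(X)\le(1-\varepsilon)\,\mathrm{CVaR}_{1-\alpha}(X)+\varepsilon\,\mathrm{EVaR}_{1-\alpha}(X) \tag{1}$$

for every integrable $X$. For independent finitely supported summands, the running time is also polynomial in $1/\varepsilon$. For any fixed integer $r\ge1$, the measure can be chosen finite whenever $\mathrm E\exp(cX_+^{1/r})<\infty$ for some $c>0$. To our knowledge, no tractable coherent risk measure satisfying (1) was previously known.

We also prove a converse within a regular class of $g$-entropic risk measures, which contains the CVaR, the EVaR, their Rényi interpolants and our measures. Under the exponential time hypothesis, tractability in this class forces a moment condition of stretched-exponential type.

Section 2 fixes the notation and the model of computation. Section 3 defines the new measure and proves (1). Section 4 treats its evaluation and optimization, and Sect. 5 proves the converse. Section 6 approximates arbitrary law-invariant coherent risk measures on bounded losses. Section 7 concludes.

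## 2 Mathematical Preliminaries

Random variables represent losses on an atomless standard probability space, and $y_+=\max\{y,0\}$. A risk measure is *coherent* if it is translation invariant, subadditive, monotone and positively homogeneous. It is *law invariant* if it depends only on the distribution of the loss. For $\alpha\in\,]0,1[$, $X\in\mathbf L_1$ and $M_X(z)=\mathrm Ee^{zX}$, put

$$\mathrm{CVaR}_{1-\alpha}(X)=\min_{t\in\mathbb R}\Big\{t+\frac1\alpha\mathrm E(X-t)_+\Big\},\qquad \mathrm{EVaR}_{1-\alpha}(X)=\inf_{s>0}\,s\ln\frac{M_X(1/s)}{\alpha}.$$

The second quantity may be $+\infty$.

**Definition 2.1** A *generator* is a convex nondecreasing function $\ell:\mathbb R\to\mathbb R$ such that $\ell(y)-y\ge\kappa(1+|y|)$ for some $\kappa\in\,]0,1]$ and all $y$. For $X\in\mathbf L_1$, set

$$\Phi_X(t,s)=t+s\,\mathrm E\,\ell\Big(\frac{X-t}{s}\Big),\qquad \rho_\ell(X)=\inf_{t\in\mathbb R,\ s>0}\Phi_X(t,s).$$

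The following fact is standard.

**Lemma 2.1** *The risk measure $\rho_\ell:\mathbf L_1\to\,]-\infty,+\infty]$ is law invariant and coherent.*

*Proof* Since $\ell(y)\ge y$, we have $\rho_\ell(X)\ge\mathrm EX$. Taking $t=0$ and $s\downarrow0$ then gives $\rho_\ell(0)=0$. The perspective of a convex function is subadditive and positively homogeneous. Hence $\Phi$ has these properties jointly in $(X,t,s)$, and they pass to the infimum. Shifting $t$ gives translation invariance. Monotonicity and law invariance are immediate. □

These measures are $g$-entropic. Indeed, let $\beta=\min_y\{\ell(y)-y\}$ and $g=\ell^*+\beta$, where $*$ denotes the convex conjugate. Then $g(1)=0$ and $g^*=\ell-\beta$, so [1, Theorem 5.1] gives

$$\rho_\ell(X)=\sup\big\{\mathrm E_QX:\ Q\ll P,\ \mathrm E_P\,g(dQ/dP)\le\beta\big\},\qquad X\in\mathbf L_\infty .$$

The generators $y_+/\alpha+1$ and $e^{y-1}/\alpha$ yield the CVaR and the EVaR. For $1<p<\infty$, minimizing over $s$ shows that the generator $y_+^p/(p\alpha)+1-1/p$ yields the measure of [4–6],

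$$\inf_{t\in\mathbb R}\big\{t+\alpha^{-1/p}\|(X-t)_+\|_p\big\}. \tag{2}$$

We work with Turing machines and rational data. A *discrete sum* is a sum of independent random variables, each given by a finite list of rational values and probabilities. We write $L$ for the binary length of the input.

**Definition 2.2** A law-invariant risk measure is *tractable* if its value at any discrete sum can be computed within $2^{-N}$ in time polynomial in $L$ and $N$.

Part of our result holds for more general inputs. A class of finitely described random variables has *computable transforms* if the following can be found in time polynomial in the input length and $n$:

- (T1) a positive integer $B$ with $\mathrm Ee^{|X|/B}\le e$;
- (T2) for given rationals $x>0$ and $y$, the numbers $\ln M_X(x)$ and $M_X(x+iy)/M_X(x)$, within $2^{-n}$.

Normal variables have this property. So do finitely supported variables, as one sees by factoring out the exponential of the largest value. The property passes to independent sums: the bounds $B$ add by convexity, the logarithms add, and the ratios, which have modulus at most one, multiply.

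We use the ellipsoid method in the following form.

**Lemma 2.2** ([13, Sect. 4.3]) *Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with given rational inscribed and circumscribed balls. Suppose that an oracle, given a rational point and a rational $\eta>0$, correctly asserts either that the point is within $\eta$ of $\mathcal K$, or that the closed $\eta$-ball around it is not contained in $\mathcal K$. Then a rational point of $\mathcal K$ minimizing a given rational linear function within $2^{-N}$ can be found in oracle time polynomial in $N$ and the length of the data.*

The algorithm in [13] returns a nearly feasible point. A slight contraction toward the center of the inscribed ball makes it feasible.

## 3 Refined Entropic Value-at-Risk

We modify the function $y_+$ in two ways. We smooth its corner, and we add a small term that grows rapidly on the right. The added term prevents the minimization over $s$ from undoing the smoothing.

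For the smoothing we use the classical device of an infinite convolution of uniform laws (see [14, Sect. 1.3]). Let $U_{kj}$ be independent and uniform on $[-1,1]$, and put

$$U=\sum_{k\ge1}4^{-k}\sum_{j=1}^{2^k}U_{kj}.$$

Then $U$ is symmetric and $|U|\le1$. Jensen's inequality gives $\mathrm EU_+\ge\mathrm E(U_{11}/4)_+=1/16$. Auxiliary variables such as $U$ are always independent of $X$.

For an integer $r\ge1$, define

$$\psi_r(y)=\sum_{k\ge2}\frac{y_+^k}{(k!)^r}.$$

This function is convex and nondecreasing, and $\psi_r\le\psi_1$, where $\psi_1(y)=e^{y_+}-1-y_+$. Since $\sum b_k^r\le(\sum b_k)^r$ for $b_k\ge0$, we also have

$$\psi_r(y)\le\exp\big(r\,y_+^{1/r}\big). \tag{3}$$

**Definition 3.1** Let $\alpha,\varepsilon\in\,]0,1[$ and $\delta=\varepsilon/16$, and put

$$h_0(y)=y_++\varepsilon\,\psi_r(y-2),\qquad h(y)=\mathrm E\,h_0(y-\delta U).$$

The *refined entropic value-at-risk* with confidence level $1-\alpha$ is

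$$\mathrm R^{\varepsilon,r}_{1-\alpha}(X)=\inf_{t\in\mathbb R,\ s>0}\Big\{t+\frac s\alpha\,\mathrm E\,h\Big(\frac{X-t}{s}\Big)\Big\}.$$

**Theorem 3.1** *The measure $\mathrm R=\mathrm R^{\varepsilon,r}_{1-\alpha}$ is law invariant and coherent, and it satisfies (1) for every $X\in\mathbf L_1$. It is finite at every $X\in\mathbf L_1$ such that $\mathrm E\exp(cX_+^{1/r})<\infty$ for some $c>0$.*

*Proof* The function $h$ is convex and nondecreasing. By Jensen's inequality, $h(y)\ge h_0(y)\ge y_+$, and $h(0)=\delta\,\mathrm EU_+>0$. Thus $\ell=h/\alpha$ is a generator, and Lemma 2.1 applies. The inequality $h(y)\ge y_+$ gives the lower bound in (1). Finiteness follows from (3) on taking $t=0$ and $s$ large.

For the upper bound, write $c_*=\mathrm{CVaR}_{1-\alpha}(X)$ and

$$H(t)=t+\alpha^{-1}\mathrm E(X-t)_+-c_*.$$

The function $H$ is convex and nonnegative, and it vanishes at some point $t_0$. Fix $s>0$ with $M_X(1/s)<\infty$; if there is none, the bound is trivial. Put $l=s\ln(M_X(1/s)/\alpha)$. It suffices to prove that $\mathrm R(X)-c_*\le\varepsilon(l-c_*)$.

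Let $\xi$ be exponential with mean one. For every real $y$,

$$e^y=\mathrm E(y+\xi)_++\psi_1(y).$$

Substitute $y=(X-l)/s$, take expectations, and use $\mathrm Ee^{(X-l)/s}=\alpha$. This splits the gap into two nonnegative parts:

$$l-c_*=\Gamma_1+\Gamma_2,\qquad \Gamma_1=\mathrm EH(l-s\xi),\qquad \Gamma_2=\frac s\alpha\,\mathrm E\,\psi_1\Big(\frac{X-l}{s}\Big). \tag{4}$$

Both $\{\xi\le1\}$ and $\{\xi\ge2\}$ have probability greater than $1/8$. Hence there are points $u\in[l-s,l]$ and $v\le l-2s$ at which $H\le8\Gamma_1$. Let $I$ be the smallest interval containing $u$, $v$ and $t_0$, and let $\sigma\ge s$ be its length. By convexity, $H\le8\Gamma_1$ on $I$, and

$$H\le16\delta\Gamma_1=\varepsilon\Gamma_1\quad\text{on}\quad I'=t_0+2\delta(I-t_0)\subseteq I.$$

Let $t$ be the midpoint of $I'$, and put $\tau=t+\delta\sigma U$. Then $\tau\in I'$ and $\mathrm E\tau=t$, so

$$\Phi_X(t,\sigma)-c_*=\mathrm EH(\tau)+\frac{\varepsilon\sigma}{\alpha}\,\mathrm E\,\psi_r\Big(\frac{X-\tau-2\sigma}{\sigma}\Big).$$

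The first term is at most $\varepsilon\Gamma_1$. For the second, note that $\tau+2\sigma\ge u+\sigma\ge l$. Moreover, $\sigma\psi_1(x/\sigma)\le s\psi_1(x/s)$ for all $x$, because $\psi_1$ is convex, $\psi_1(0)=0$ and $\sigma\ge s$. The second term is therefore at most $\varepsilon\Gamma_2$, and (4) completes the proof. □

In particular, $\mathrm R$ is strictly smaller than the EVaR at every loss for which the EVaR is finite and differs from the CVaR.

## 4 Optimization

We first approximate $h$ by a short exponential sum on the whole real line.

**Lemma 4.1** *Fix $r$. Given a rational $\varepsilon\in\,]0,1[$ and $n\ge1$, one can compute $O(n^3/\varepsilon)$ pairs of complex rationals $(c_j,z_j)$, with $\operatorname{Re}z_j\in\{1/2,1\}$, such that*

$$\Big|h(y)-\sum_jc_je^{z_jy}\Big|\le2^{-n}(1+e^y)\qquad\text{for all }y\in\mathbb R. \tag{5}$$

*The time required is polynomial in $n$, $1/\varepsilon$ and the length of $\varepsilon$.*

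*Proof* In this proof $C$ denotes absolute constants. Let $c=\varepsilon e^{-2}$ if $r=1$, and $c=0$ otherwise. Put

$$f(y)=h(y)-cM_U(\delta)e^y.$$

For $r=1$ the subtraction cancels the exponential growth of $h$ and leaves linear growth. For $r\ge2$ we use $\psi_r\le\psi_2$ and (3). Since $h$ vanishes on $]-\infty,-1]$, in both cases

$$|f(y)|\le C\min\{e^{y/4},e^y\}. \tag{6}$$

On the line $z=1/2+i\omega$, direct integration gives

$$\hat f(z):=\int_{\mathbb R} f(y)e^{-zy}\,dy=M_U(\delta z)\big(z^{-2}+\varepsilon e^{-2z}p_r(z)\big),$$

where

$$p_1(z)=\frac1{z^2(z-1)},\qquad p_r(z)=\sum_{k\ge2}(k!)^{1-r}z^{-k-1}\quad(r\ge2).$$

In both cases $|p_r(z)|\le C|z|^{-2}$ on this line.

With $S(w)=\sinh(w)/w$, we have $M_U(w)=\prod_{k\ge1}S(4^{-k}w)^{2^k}$. Every subproduct is the moment-generating function of a variable bounded by one, so its modulus is at most $e$ when $|\operatorname{Re}w|\le1$. In the same strip, $|S(w)|\le2/|\operatorname{Im}w|$. If $\delta|\omega|\ge16$, choose $k\ge1$ with $4\le4^{-k}\delta|\omega|<16$. The $k$th factor of $M_U(\delta z)$ then has modulus at most $2^{-2^k}$. Consequently, for all $\omega$,

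$$|\hat f(z)|\le C|z|^{-2}\,2^{-\sqrt{\delta|\omega|}/4}. \tag{7}$$

Let $m$ be a positive integer, $\lambda=2\pi m$ and $z_j=1/2+ij/m$. By (6) and (7), Poisson summation applies to $e^{-y/2}f(y)$. It gives

$$\sum_{k\in\mathbb Z}e^{-k\lambda/2}f(y+k\lambda)=\frac1\lambda\sum_{j\in\mathbb Z}\hat f(z_j)e^{z_jy}.$$

On the left, use the first bound in (6) for $k>0$ and the second for $k<0$. The terms with $k\ne0$ total at most $Ce^{-\lambda/4}(1+e^y)$ in modulus. On the right, $\lambda^{-1}\sum_j|z_j|^{-2}\le C$, so the terms with $|j|>m\Omega$ total at most $C2^{-\sqrt{\delta\Omega}/4}(1+e^y)$.

Choose $m=O(n)$ and $\Omega=O(n^2/\delta)$ so that both errors are at most $2^{-n-2}(1+e^y)$. Restore the term $cM_U(\delta)e^y$, and round the coefficients with total error at most $2^{-n-1}$. This proves (5).

It remains to compute the coefficients. The series $p_r$ converges factorially for $r\ge2$. The arguments $w$ of $M_U$ satisfy $|w|=O(n^2)$. Since $S(x)=1+O(|x|^2)$ near zero, the factors with $k>k_0$ have product $1+O(|w|^28^{-k_0})$ once $|w|^28^{-k_0}\le1$. Thus polynomially many factors suffice. Their powers are computed by repeated squaring, and all intermediate powers have modulus at most $e$, so polynomially many bits suffice. □

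**Theorem 4.1** *Fix $r\ge1$. Given a discrete sum $X$ and rationals $\alpha,\varepsilon\in\,]0,1[$, of total length $L$, the value $\mathrm R^{\varepsilon,r}_{1-\alpha}(X)$ can be computed within $2^{-N}$ in deterministic time polynomial in $L$, $N$ and $1/\varepsilon$. For $r=1$, the same holds on every class with computable transforms.*

*Proof* By (T1) and positive homogeneity, we may assume that $\mathrm Ee^{|X|}\le e$, after increasing $N$ by $\lceil\log_2B\rceil$. Then $\mathrm E|X|\le1$. Write $Y=(X-t)/s$ and $\Phi(t,s)=t+(s/\alpha)\mathrm Eh(Y)$.

*Step 1: reduction to a convex body.* Let $s_*=\alpha2^{-N-1}$. Subadditivity and $h(0)\le1$ give

$$\Phi(t,s+s_*)\le\Phi(t,s)+2^{-N-1}.$$

We may therefore impose $s\ge s_*$. From $h_0(y)\le e^{y-1}+e^{y-2}$ we obtain $h(y)\le e^y$. Hence $\Phi\le1+3e^2/\alpha\le24/\alpha$ on $[-1,1]\times[1,3]$. Put $V=26/\alpha$ and

$$\mathcal K=\{(t,s,v):\ s\ge s_*,\ \Phi(t,s)\le v\le V\}.$$

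This set is convex, is closed by Fatou's lemma, and contains the unit ball centered at $(0,2,V-1)$. It suffices to minimize $v$ over $\mathcal K$ within $2^{-N-1}$.

Suppose that $s\ge s_*$ and $\Phi(t,s)\le V$. The inequalities $h\ge0$ and $h(y)\ge y$ give $-27/(1-\alpha)\le t\le V$. Thus, with $t_*=27/(\alpha(1-\alpha))$,

$$|t|\le t_*,\qquad s\,\mathrm Eh(Y)\le2t_*.$$

The function $h$ is nondecreasing and is 1-Lipschitz on $]-\infty,0]$. Hence $h(y)\ge h(0)-|y|\ge\varepsilon/256-|y|$, which gives $s\le1024\,t_*/\varepsilon$. So $\mathcal K$ lies in a known ball whose radius has polynomial length.

*Step 2: an exponential moment bound.* We claim that there is a computable, polynomially bounded $\Lambda\ge0$ such that

$$s\ge s_*,\quad\Phi(t,s)\le V\quad\Longrightarrow\quad\ln\mathrm Ee^Y\le\Lambda. \tag{8}$$

Under these hypotheses, $\mathrm Eh_0(Y)\le Q:=2t_*/s_*$, and $\ln Q$ is polynomially bounded.

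If $r=1$, then $e^{y-2}\le1+h_0(y)/\varepsilon$. Any $\Lambda\ge2+\ln(1+Q/\varepsilon)$ will do.

For general $r$, the variable $X$ is a discrete sum, so it takes its largest value with probability at least $2^{-L}$. Hence $\psi_r(\max Y-2)\le2^LQ/\varepsilon$. Let $k\ge2$ be the least integer with $2^k>2^LQ/\varepsilon$. Since

$$\psi_r(2k^r)\ge\frac{(2k^r)^k}{(k!)^r}\ge2^k,$$

we have $\max Y\le2+2k^r$, and we take this bound as $\Lambda$.

*Step 3: the oracle.* Let a rational point $(t,s,v)$ and $\eta>0$ be given. If $s<s_*$ or $v>V$, the point is outside $\mathcal K$. Otherwise, compute $\ln\mathrm Ee^Y=\ln M_X(1/s)-t/s$ within one. If the result exceeds $\Lambda+1$, the point is outside $\mathcal K$ by (8).

In the remaining case, $\mathrm Ee^Y\le e^{\Lambda+2}$, and (5) gives

$$\Big|\mathrm Eh(Y)-\sum_jc_j\,\mathrm Ee^{z_jY}\Big|\le2^{-n}(1+e^{\Lambda+2}).$$

Each $\mathrm Ee^{z_jY}$ has modulus at most $e^{\Lambda+2}$ and can be computed from (T2). With a polynomially large $n$, we thus obtain a real rational $\tilde\Phi$ within $\eta/2$ of $\Phi(t,s)$. If $\tilde\Phi\le v-\eta/2$, the point belongs to $\mathcal K$. If not, then $(t,s,v-\eta)\notin\mathcal K$. Lemma 2.2 completes the proof. □

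**Corollary 4.1** *Fix $r$. Let $\Psi_1,\dots,\Psi_m$ be independent and finitely supported, let $g_0,\dots,g_m$ be affine functions, and let $\mathbf W$ be a nonempty polytope given by linear inequalities, with all data rational. A feasible solution of*

$$\min_{w\in\mathbf W}\ \mathrm R^{\varepsilon,r}_{1-\alpha}\Big(g_0(w)+\sum_{i=1}^mg_i(w)\Psi_i\Big)$$

*that is optimal within $2^{-N}$ can be found in time polynomial in $L$, $N$ and $1/\varepsilon$.*

*Proof* The objective is convex, and Theorem 4.1 evaluates it at rational points. Since $|\mathrm R(X)|\le\|X\|_\infty$, its modulus on $\mathbf W$ is bounded by a computable number $V$ of polynomial length. By linear programming, we can parametrize the affine hull of $\mathbf W$ and find an inscribed ball there. Apply Lemma 2.2 to the epigraph truncated at height $V+2$, with the comparison test of Step 3. □

## 5 Limits of Tractability

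Every fixed $r$ gives a tractable measure, so it is natural to ask whether the rapidly growing term can be weakened further. We show that it cannot, provided that the generator does not oscillate at infinity.

**Definition 5.1** A generator $\ell$ is *regular* if there is an integer $C\ge1$ such that $\ell$ is infinitely differentiable for $|y|\ge C$ and

$$|\ell^{(k)}(y)|\le(Ck)^{Ck}\,|y|^{-k}\,\ell(C|y|)\qquad(k\ge2,\ |y|\ge C). \tag{9}$$

Direct differentiation shows that the generators of the CVaR, the EVaR and (2) are regular. So is $h/\alpha$. It vanishes for $y\le-1$, and for $y\ge3$ the nonnegativity of the Taylor coefficients of $\psi_r$ gives

$$0\le h^{(k)}(y)\le\varepsilon\psi_r^{(k)}(y)\le\varepsilon\,k!\,y^{-k}\psi_r(2y)\le k!\,y^{-k}h(3y).$$

We use the *exponential time hypothesis* (ETH) in the form provided by the sparsification lemma [15]: for some $c>0$, 3-SAT with $v$ variables and $m$ clauses cannot be decided in time $O(2^{c(v+m)})$.

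**Theorem 5.1** *Let $\ell$ be a fixed regular generator.*

1. *If $\ln\ell(y)=O((\ln y)^d)$ as $y\to\infty$ for some integer $d\ge1$, then evaluating $\rho_\ell$ in the sense of Definition 2.2 is NP-hard under Turing reductions.*
2. *If $\ln\ell(y)=O(y^\gamma)$ as $y\to\infty$ for every $\gamma>0$, then $\rho_\ell$ is not tractable unless the ETH fails.*

*Proof* We reduce from Subset Sum. Let $a_1,\dots,a_n$ and $T\le A:=\sum a_i$ be positive integers. We construct two discrete sums whose risks differ noticeably if and only if some subset of the $a_i$ sums to $T$.

*Step 1: parameters.* Take $\kappa$ in Definition 2.1 to be rational. Let $\ell'$ be the right derivative; it has a finite limit $\ell'(-\infty)\ge0$. Fix $\eta>0$, depending only on $\ell$, such that

$$\eta\le\frac{\kappa}{8C},\qquad \ell'\Big(-\frac{\kappa}{4\eta}\Big)-\ell'(-\infty)\le\frac\kappa4.$$

Put $s_0=\eta/(2\ell(0))\le1$. For a positive integer $b$, define

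$$\theta=2^{-b},\qquad k=(n+2)b,\qquad J=2k^2+1,$$

$$K=4J(Ck)^C,\qquad Z=3CKA,\qquad \nu=n+J+3.$$

In Step 6 we choose $b$ so that

$$2^b>\frac{4\nu}{\eta}\,\ell(2Z/s_0). \tag{10}$$

Since $\ell(y)\ge y$, this implies $1/\theta>64\nu Z/\kappa$. In particular,

$$\nu\theta\le\tfrac12,\qquad Z+1\le1/\theta,\qquad24k\theta\le\kappa/8. \tag{11}$$

*Step 2: the two sums.* Write $\Delta f(x)=f(x+1)-2f(x)+f(x-1)$, and define rationals $d_i$ by

$$Df(x)=\sum_{j=-k}^k(-1)^j\frac{\binom{2k}{k+j}}{\binom{2k}{k}}\,\Delta f(x-2j^2)=\sum_{i=-J}^1d_i\,f(x+i).$$

The binomial ratios are at most one, so $\sum|d_i|\le12k$. If $f$ is a polynomial of degree less than $k$, then $Df(x)$ is a multiple of a $2k$th difference of a polynomial in $j$ of degree less than $2k$. Hence $Df=0$. In particular, $\sum d_i=\sum i\,d_i=0$.

Let $X_0$ take each of the values $-KT+i$, for $-J\le i\le1$, and the value $Z$ with probability $\theta$. Let it be zero otherwise. Define $X_0'$ in the same way, except that $-KT+i$ has probability $\theta-\theta^2d_i$. By (11), both are probability distributions.

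Let $B_1,\dots,B_n$ be independent Bernoulli variables of mean $\theta$, independent of $X_0$ and $X_0'$, and put

$$Y=K\sum_{i=1}^na_iB_i,\qquad X=X_0+Y,\qquad X'=X_0'+Y.$$

The discrete sums $X$ and $X'$ have the same mean. Each is bounded in modulus by $2Z$, equals zero with probability at least $1-\nu\theta$, and equals $Z$ with probability at least $\theta/2$.

For a pair $(t,s)$, consider the convex function

$$F(x)=s\,\ell\Big(\frac{x-t}s\Big)-(x-t)\ \ge\ \kappa(s+|x-t|). \tag{12}$$

We have $\Phi_X(t,s)=\mathrm EX+\mathrm EF(X)$, and likewise for $X'$. Therefore

$$\Phi_X(t,s)-\Phi_{X'}(t,s)=\theta^2\,\mathrm E\,DF(Y-KT). \tag{13}$$

*Step 3: location of the near-minimizers.* Call $(t,s)$ *good* if $\min\{\mathrm EF(X),\mathrm EF(X')\}\le\eta$. At $(0,s_0)$ we have $F(0)=\eta/2$, and $F(x)\le2\ell(2Z/s_0)$ for $|x|\le2Z$. By (10), both expectations are at most $\eta$ at this pair. Hence the infima defining $\rho_\ell(X)$ and $\rho_\ell(X')$ may both be restricted to the set of good pairs.

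For a good pair, $F(0)\le2\eta$ and $F(Z)\le2\eta/\theta$. By (11) and (12),

$$s+|t|\le\frac{2\eta}\kappa\le\frac1{4C},\qquad s\,\ell\Big(\frac{Z-t}s\Big)\le\frac2\theta. \tag{14}$$

*Step 4: the value of $DF$ at zero.* Let $(t,s)$ be good. From (12),

$$\Delta F(0)\ge2\kappa-4\eta\ge3\kappa/2.$$

All second differences of $F$ are nonnegative. By telescoping, (14) and the choice of $\eta$,

$$\sum_{x\in\mathbb Z,\ x\le-2}\Delta F(x)\le\ell'\Big(\frac{-1-t}s\Big)-\ell'(-\infty)\le\frac\kappa4.$$

Each point $-2j^2\ne0$ occurs twice in the definition of $D$, so

$$DF(0)\ge\kappa. \tag{15}$$

*Step 5: the other values of $DF$.* Let $(t,s)$ be good, and let $y$ be a nonzero multiple of $K$ with $|y|\le KA$. For $|x-y|\le J$, we have $K/2\le|x-t|\le2KA$. Thus $|x-t|/s\ge C$ and $C|x-t|\le Z-t$. By (9) and (14),

$$|F^{(k)}(x)|\le(Ck)^{Ck}\,|x-t|^{-k}\,s\,\ell\Big(\frac{C|x-t|}s\Big)\le(Ck)^{Ck}\Big(\frac2K\Big)^k\frac2\theta=\frac{2}{\theta(2J)^k}.$$

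Subtracting the Taylor polynomial of $F$ at $y$ of degree $k-1$ does not change $DF(y)$. Hence, by (11),

$$|DF(y)|\le12k\,J^k\,\frac2{\theta(2J)^k}=24k\,\theta^{n+1}\le\frac{\kappa\theta^n}8. \tag{16}$$

If no subset sums to $T$, then $Y-KT$ never vanishes, and (13) and (16) give

$$|\rho_\ell(X)-\rho_\ell(X')|\le\kappa\theta^{n+2}/8.$$

If some subset sums to $T$, then $\Pr(Y=KT)\ge\theta^n$, and (13), (15) and (16) give

$$\rho_\ell(X)-\rho_\ell(X')\ge7\kappa\theta^{n+2}/8.$$

Thus two evaluations with $N=(n+2)b+O(1)$ decide the instance. The two inputs can be constructed in time polynomial in $n$, $b$ and $\log A$.

*Step 6: choice of $b$.* We have $Z=O((nb)^{C+2}A)$, $\nu=O((nb)^2)$ and $n\le A$.

In case 1, the logarithm of the right side of (10) is $O((\ln(2Ab))^d)$. Hence $b=c\lceil\log_2(2A)\rceil^d$ satisfies (10) for a sufficiently large integer constant $c$, and the reduction is polynomial.

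In case 2, fix a rational $0<\gamma\le1/(2C+4)$. The same logarithm is $O((nb)^{1/2}A^\gamma)$, so $b=c_\gamma n\lceil A^{2\gamma}\rceil$ satisfies (10) for a suitable integer $c_\gamma$. If $\rho_\ell$ is tractable, Subset Sum can then be decided in time polynomial in $n$, $\log A$ and $A^\gamma$, with a degree independent of $\gamma$. The standard reduction from 3-SAT [16, Sect. 34.5.5] has $n=O(v+m)$ and $A=2^{O(v+m)}$. Taking $\gamma$ small contradicts the ETH. □

**Corollary 5.1** *Consider the risk measures $\rho_\ell$ with regular generators.*

1. *Each one that is finite at a nondegenerate lognormal loss is NP-hard to evaluate. This includes the CVaR and the measures (2), for all fixed $\alpha\in\,]0,1[$ and $1<p<\infty$.*
2. *Let $W_\gamma$ have the Weibull tail $\Pr(W_\gamma>x)=\exp(-x^\gamma)$, $x\ge0$. For every $\gamma>0$, some tractable member is finite at $W_\gamma$. Under the ETH, no tractable member is finite at $W_\gamma$ for all $\gamma>0$.*

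*Proof* If $\rho_\ell(X)<\infty$, then $\ell((X-t)/s)$ is integrable for some $(t,s)$. By Markov's inequality, $\ell(y)\Pr(X>t+sy)$ is bounded for $y\ge0$. This gives $\ln\ell(y)=O((\ln y)^2)$ for a lognormal loss and $\ln\ell(y)=O(y^\gamma)$ for $W_\gamma$. The negative statements now follow from Theorem 5.1. The positive statement follows from Theorems 3.1 and 4.1 with $r\ge1/\gamma$. □

For bounded $X$, put $\operatorname{osc}(X)=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$. The CVaR and the EVaR both lie between these two extremes, so (1) implies

$$0\le\mathrm R^{\varepsilon,r}_{1-\alpha}(X)-\mathrm{CVaR}_{1-\alpha}(X)\le\varepsilon\operatorname{osc}(X). \tag{17}$$

By Corollary 5.1, the parameter $1/\varepsilon$ in Theorem 4.1 therefore cannot be replaced by $\log(1/\varepsilon)$ unless $\mathrm P=\mathrm{NP}$.

## 6 Generalization

We now replace the CVaR by an arbitrary law-invariant coherent risk measure $\rho:\mathbf L_\infty\to\mathbb R$. Write $\mathrm C_a=\mathrm{CVaR}_{1-a}$ for $a\in\,]0,1[$, with $\mathrm C_0=\operatorname{ess\,sup}$ and $\mathrm C_1=\mathrm E$. By Kusuoka's theorem [17], whose Fatou hypothesis is automatic [18], there is a nonempty set $\mathcal M$ of probability measures on $[0,1]$ such that

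$$\rho(X)=\sup_{\mu\in\mathcal M}\int\mathrm C_a(X)\,\mu(da).$$

**Theorem 6.1** *For every law-invariant coherent $\rho:\mathbf L_\infty\to\mathbb R$ and every $\varepsilon>0$, there is a tractable law-invariant coherent risk measure $\tilde\rho$ such that*

$$\rho(X)\le\tilde\rho(X)\le\rho(X)+\varepsilon\operatorname{osc}(X)\qquad\text{for all }X\in\mathbf L_\infty.$$

*Proof* By translation invariance and positive homogeneity, it suffices to verify the inequalities, with error $\varepsilon$, for $0\le X\le1$. For such $X$, the map $a\mapsto\mathrm C_a(X)$ is continuous and nonincreasing with values in $[0,1]$, and $a\,\mathrm C_a(X)$ is nondecreasing.

Fix an integer $n\ge\max\{2,3/\varepsilon\}$. Put $q=n/(n+1)$ and $G=\{q,q^2,\dots\}\cup\{0\}$. For $\mu\in\mathcal M$, let $u_1=0$, and let $u_i$ be the $(i-1)/n$-quantile of $\mu$ for $2\le i\le n$. Comparing the integral of a monotone function with its left Riemann sum gives

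$$0\le\frac1n\sum_{i=1}^n\mathrm C_{u_i}(X)-\int\mathrm C_a(X)\,\mu(da)\le\frac1n.$$

Round $u_i$ down to the nearest $a_i\in G$. Then $qu_i\le a_i\le u_i$, so

$$\mathrm C_{u_i}(X)\le\mathrm C_{a_i}(X)\le\mathrm C_{u_i}(X)/q\le\mathrm C_{u_i}(X)+1/n.$$

Let $\mathcal S\subseteq G^n$ be the closure of the set of vectors $(a_1,\dots,a_n)$ obtained in this way. It is compact and does not depend on $X$, and

$$\rho(X)\le\max_{a\in\mathcal S}\frac1n\sum_{i=1}^n\mathrm C_{a_i}(X)\le\rho(X)+\frac2n. \tag{18}$$

Every point of $\mathcal S$ lies coordinatewise above a minimal point of $\mathcal S$: minimize the sum of the coordinates over the points below it. The maximum in (18) may thus be restricted to the minimal points.

There are only finitely many minimal points. Indeed, those with a given set of zero coordinates correspond, through the exponents of $q$ in the other coordinates, to an antichain in some $\mathbb N^d$. Every such antichain is finite by Dickson's lemma [19].

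Define $\tilde\rho$ by taking this finite maximum and replacing each $\mathrm C_{a_i}$ with $a_i>0$ by $\mathrm R^{1/n,1}_{1-a_i}$. Averages and maxima of law-invariant coherent measures are again law invariant and coherent. By (17), the replacement adds between $0$ and $1/n$, so the total error is at most $3/n$. Finally, $\tilde\rho$ is tractable by Theorem 4.1, since the levels $a_i$ are rational and the essential supremum of a discrete sum is the sum of the largest values of its terms. □

## 7 Concluding Remarks

For sums of independent finitely supported losses, neither the conservatism of the EVaR nor its need for an exponential moment is required for tractability. All but an $\varepsilon$-fraction of its excess over the CVaR can be removed at a cost polynomial in $1/\varepsilon$, and any fixed stretched-exponential moment suffices. Among measures with regular generators, and under the ETH, no single tractable measure covers all such tails.

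The results have three limitations. Our running times are polynomial but have not been optimized for practical use. Theorem 6.1 is an existence statement and gives no bound on the size of the finite maximum. Theorem 5.1 concerns regular generators only, and we do not know whether the expectation is the only tractable law-invariant coherent risk measure that is finite on some $\mathbf L_p$ with $p<\infty$.
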